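\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Lc}{\mathcal{L}}

\begin{document}

\title{Maximal Leakage in Zero-Error Source Coding: A Short Inductive Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Liu, Ong, Johnson, Kliewer, Sadeghi, and Yeoh on information leakage in zero-error source coding. The theorem concerns a memoryless source with a finite confusion graph and an adversary who makes one exact guess of the source sequence. It states that the optimal maximal leakage per symbol is the logarithm of the fractional chromatic number of the graph, and that a scalar stochastic mapping attains it. Our converse is an induction on the sequence length, applied directly to the encoder. The proof uses only the definitions. It needs no merging of codewords, no linear programming duality, and no product formula for the fractional chromatic number.
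\end{abstract}

\section{Introduction}\label{sec:intro}

We revisit the question of how much a zero-error source code must reveal to an eavesdropper.

In the graph model of source coding, which goes back to K\"orner \cite{korner}, the edges of a \emph{confusion graph} $\Gamma$ mark the pairs of symbols that the receiver has to tell apart. As a toy example, take a dial with five positions, where only neighboring positions have to be told apart, so that $\Gamma$ is a pentagon. A deterministic encoder for one reading needs three codewords. If the reading is uniform, seeing the codeword then triples an eavesdropper's chance of guessing it. A stochastic encoder can instead announce, at random, one of the two non-adjacent pairs that contain the reading. This lowers the factor to $5/2$. The question is whether encoding many readings jointly can do better still.

The logarithm of this factor is the min-entropy leakage of Smith \cite{smith}. Braun \emph{et al.} \cite{braun} computed its worst case over source distributions, which coincides with the \emph{maximal leakage} of Issa \emph{et al.} \cite{issa}.

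Liu \emph{et al.} \cite[Theorem 1]{liu} proved that the optimal maximal leakage rate is $\log\chi_f(\Gamma)$, where $\chi_f$ is the fractional chromatic number. They work in the OR power $\Gamma_t$, the confusion graph of sequences of length $t$. They merge codewords until these correspond to maximal independent sets of $\Gamma_t$, apply a privacy--utility tradeoff of Liao \emph{et al.} \cite[Corollary 1]{liao}, and show that the resulting maximin problem has value $1/\chi_f(\Gamma_t)$. They finish by quoting the product formula \cite[Corollary 3.4.2]{su}
\begin{align}
\chi_f(\Gamma_t)=\chi_f(\Gamma)^t. \label{eq:product}
\end{align}

The shortest route we know of in the literature replaces the steps before \eqref{eq:product} by a one-shot identity of Cubitt \emph{et al.} \cite[Proposition 26]{cubitt}; see also Abroshan \emph{et al.} \cite[proof of Theorem 2]{abroshan}. It says that minimizing $\sum_y\max_x W(y|x)$ over channels $W$ with prescribed zeros gives a fractional covering number. This route still needs \eqref{eq:product}, which is the step that rules out any gain from joint encoding. The standard proof of \eqref{eq:product} identifies the maximal independent sets of $\Gamma_t$ as Cartesian products, and then multiplies optimal primal and dual solutions using strong linear programming duality \cite{lovasz}, \cite[Proposition 6]{cubitt}. Fritz \cite{fritz} derives \eqref{eq:product} in another way, from a general construction of fractional graph invariants.

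Our converse rests on a classical device: fix one coordinate, and read off a fractional covering from what remains. It appears in Shannon's converse for zero-error capacity with feedback \cite{shannon} and in the bound $\chi(G\lor H)\ge\chi_f(G)\chi(H)$ for the OR product (see \cite[Section 5]{acin}, where it is stated for clique coverings). Our contribution is to apply it to the stochastic encoder itself. One induction then replaces both the one-shot lower bound and the product formula, and $\chi_f(\Gamma_t)$ never enters the proof.

{\it Contributions and organization:}
Section \ref{sec:model} sets out the model of \cite{liu}, with a finite alphabet and one exact guess. Section \ref{sec:maxl} proves \cite[Theorem 1]{liu} in full, in two steps:

1) We show by induction that every zero-error mapping of length $t$ leaks at least $t\log\chi_f(\Gamma)$.

2) We check that a scalar mapping meets this bound for every $t$. The mapping is that of \cite{liu}, written with real weights.

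Appendix \ref{app:graph} reconciles the usual definitions of $\chi_f$. The further bounds of \cite{liu} for multiple or approximate guesses are not treated here.

{\it Notation:}
$\Ic(\Gamma)$ is the family of independent sets of $\Gamma$, that is, the vertex sets (possibly empty) that contain no edge. A \emph{fractional coloring} of $\Gamma$ gives each $T\in\Ic(\Gamma)$ a weight $\lambda_T\ge0$ so that
\begin{align}
\sum_{T\ni x}\lambda_T\ge1 \quad\text{for every vertex $x$}. \label{eq:coloring}
\end{align}
The least possible total weight $\sum_T\lambda_T$ is the \emph{fractional chromatic number} $\chi_f(\Gamma)$, abbreviated to $\chi_f$. By \eqref{eq:coloring}, $\chi_f\ge1$.

\section{System Model and Problem Formulation}\label{sec:model}

{\textbf{Zero-error mappings:}}
Let $\Gamma$ be a simple graph on a finite nonempty alphabet $\Xc$. The source sequence $X^t$ consists of $t$ independent symbols with a common distribution $P_X$ of full support. A \emph{mapping of length $t$} is a conditional distribution $W(y|x^t)$ from $\Xc^t$ to an arbitrary discrete code alphabet $\Yc$. The sequences that can produce the codeword $y$ form the set
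\begin{align*}
\Xc^t(y)\doteq\{x^t\in\Xc^t: W(y|x^t)>0\}.
\end{align*}
We call $W$ \emph{valid} if, for every $y$, no two sequences in $\Xc^t(y)$ have adjacent symbols at the same position. In the terminology of \cite{liu}, every $\Xc^t(y)$ is independent in $\Gamma_t$.

{\textbf{Leakage under a single guess:}}
The maximal leakage of $W$ compares the adversary's best probability of guessing $X^t$ with and without the codeword:
\begin{align}
L^t(W)\doteq\log\max_{P_X}
\frac{\sum_{y}\max_{x^t}P_{X^t}(x^t)W(y|x^t)}{\max_{x^t}P_{X^t}(x^t)}. \label{eq:leakage}
\end{align}
The optimal leakage and the maximal leakage rate are
\begin{align*}
\Lc^t\doteq\inf_{W\text{ valid}}L^t(W),\qquad
\Lc\doteq\lim_{t\to\infty}\frac{\Lc^t}{t}.
\end{align*}

For a mapping $W$, put
\begin{align*}
m(y)\doteq\max_{x^t}W(y|x^t),\qquad M(W)\doteq\sum_{y}m(y).
\end{align*}
Bounding $P_{X^t}(x^t)$ by its maximum shows that the ratio in \eqref{eq:leakage} is at most $M(W)$, with equality when $P_X$ is uniform. This proves the familiar identity \cite[Proposition 5.1]{braun}
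\begin{align}
L^t(W)=\log M(W). \label{eq:M}
\end{align}

\section{Maximal Leakage Rate: A Direct Proof}\label{sec:maxl}

We prove the characterization of Liu \emph{et al.} \cite{liu} at every sequence length.

\begin{theorem}\label{thm:main}
For every finite confusion graph $\Gamma$ and every $t\ge1$, we have $\Lc^t=t\log\chi_f(\Gamma)$. In particular,
\begin{align*}
\Lc=\log\chi_f(\Gamma).
\end{align*}
The optimum is attained by applying one stochastic mapping independently to each symbol.
\end{theorem}

The proof consists of two lemmas. The first is the converse.

\begin{lemma}\label{lem:converse}
Every valid mapping $W$ of length $t\ge0$ satisfies $M(W)\ge\chi_f^{\,t}$.
\end{lemma}

\begin{IEEEproof}
We use induction on $t$. For $t=0$ the only input is the empty sequence, so $W$ is a single probability distribution and $M(W)=1$.

Let $t\ge1$, and let $T(y)$ be the set of first symbols of the sequences in $\Xc^t(y)$. Since $W$ is valid, $T(y)$ is independent in $\Gamma$.

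Fix any $x\in\Xc$ as the first symbol. This leaves a mapping $W_x(y|v)\doteq W(y|x,v)$, $v\in\Xc^{t-1}$, of length $t-1$. It is valid, because $v$ and $v'$ share a codeword under $W_x$ only if $(x,v)$ and $(x,v')$ do under $W$. Moreover, $W_x(y|v)$ is at most $m(y)$, and it is zero unless $x\in T(y)$. With the induction hypothesis, this gives
\begin{align}
\sum_{y:\,x\in T(y)}m(y)\ \ge\ M(W_x)\ \ge\ \chi_f^{\,t-1}. \label{eq:key}
\end{align}

Give each set $T(y)$ the weight $m(y)/\chi_f^{\,t-1}$, adding weights when sets coincide. As \eqref{eq:key} holds for every $x$, this is a fractional coloring of $\Gamma$. Its total weight $M(W)/\chi_f^{\,t-1}$ is therefore at least $\chi_f$.
\end{IEEEproof}

For achievability, take a fractional coloring $\lambda$ of total weight $\chi_f$. Encode a symbol $x$ by an independent set that contains it, chosen with probability proportional to its weight:
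\begin{align}
Q(T|x)\doteq
\begin{cases}
\lambda_T\big/\sum_{S\ni x}\lambda_S, & x\in T,\\
0, & x\notin T.
\end{cases} \label{eq:scheme}
\end{align}
Let $Q^t(T_1,\dots,T_t|x^t)\doteq\prod_{j=1}^tQ(T_j|x_j)$.

\begin{lemma}\label{lem:achievability}
The mapping $Q^t$ is valid, and $M(Q^t)\le\chi_f^{\,t}$.
\end{lemma}

\begin{IEEEproof}
Every sequence that can produce $(T_1,\dots,T_t)$ has its $j$-th symbol in the independent set $T_j$, so $Q^t$ is valid. By \eqref{eq:coloring}, the denominator in \eqref{eq:scheme} is at least $1$. Hence $Q(T|x)\le\lambda_T$, and
\begin{align*}
M(Q^t)\le\sum_{T_1,\dots,T_t}\lambda_{T_1}\cdots\lambda_{T_t}=\chi_f^{\,t},
\end{align*}
as claimed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:converse} and \ref{lem:achievability}, the minimum of $M(W)$ over valid mappings of length $t$ is $\chi_f^{\,t}$, and $Q^t$ attains it. Now apply \eqref{eq:M}.
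\end{IEEEproof}

\begin{remark}
We note two by-products of the induction.
\begin{enumerate}
\item Since $m(y)\le1$, Lemma \ref{lem:converse} gives $|\Yc|\ge\chi_f^{\,t}$. This is the converse for fixed-length zero-error compression, stochastic encoders included (cf. \cite[Remark 1]{liu}).
\item Suppose we ask only that two distinct sequences sharing a codeword have non-adjacent symbols at the \emph{first} position where they differ. Then $T(y)$ is still independent, and $W_x$ inherits the condition. So Theorem \ref{thm:main} also holds under this weaker requirement, which replaces the OR power of $\Gamma$ by the lexicographic power.
\end{enumerate}
\end{remark}

\appendices

\section{Definitions of the Fractional Chromatic Number}\label{app:graph}

The following facts are standard \cite{su}. We include them so that Theorem \ref{thm:main} can be read with either of the definitions used in \cite{liu}.

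Giving each singleton weight $1$ yields a fractional coloring, and lowering any weight above $1$ to $1$ preserves \eqref{eq:coloring}. The minimum defining $\chi_f$ may thus be taken over a nonempty compact set, so it is attained. Moving the weight of each independent set to a maximal one containing it also preserves \eqref{eq:coloring}. Hence using only maximal independent sets, with weights in $[0,1]$, gives the same minimum.

A \emph{$b$-fold coloring} is a list of independent sets, with repetition allowed, that covers each vertex exactly $b$ times. Let $\chi_b$ be the least length of such a list. Giving each entry weight $1/b$ shows that $\chi_f\le\chi_b/b$. Conversely, take an optimal $\lambda$ and list each $T$ exactly $\lceil b\lambda_T\rceil$ times. Each vertex is covered at least $b$ times, and deleting it from surplus entries keeps them independent. Thus $\chi_b\le b\chi_f+|\Ic(\Gamma)|$, and therefore
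\begin{align*}
\chi_f=\inf_b\frac{\chi_b}{b}=\lim_{b\to\infty}\frac{\chi_b}{b}.
\end{align*}

\end{document}
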